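# The Forgetting–Degradation Frontier of Auto-Regressive Video Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Regressive Video Diffusion Models (AR-VDMs) forget earlier content, and their frames degrade as the video grows. Wang et al. (2025) observed that reducing the first error worsens the second, and left the theory of this trade-off open. We determine its worst-case frontier for black-box samplers built on a causal model with per-block error $\varepsilon$.

With clean context, a sampler whose consecutive blocks have joint error at most $\alpha$ must degrade by $\Omega(\varepsilon/\alpha)$, even if it makes exponentially many model calls. Random restarts attain this bound. Training with noisy context changes the answer. For a ladder of $J=\tilde O(d)$ context noise levels, where $d$ is the block dimension, we give a sampler whose output is exactly stationary. At all times it has degradation $O(\varepsilon)$ and excess forgetting $O(J\varepsilon)$. It uses $O(\varepsilon^{-2})$ calls per block and needs no mixing assumption. Below the threshold $J\varepsilon$, up to a squared logarithm, the trade-off returns for every sampler. The best consistency error that can be sustained forever is therefore $\Theta(\sqrt\varepsilon)$ with clean context and $\tilde\Theta(\min\{\sqrt\varepsilon,d\varepsilon\})$ with noisy context.

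## 1 Introduction

An AR-VDM produces a long video one block at a time, conditioning each block on earlier ones. Wang et al. (2025) analyzed two errors of this procedure. *History forgetting* is the information about the next block that the network's input omits. *Temporal degradation* is the error in the law of a single late block. They bound the latter by $O(K\varepsilon)$ after $K$ steps of error $\varepsilon$.

Their experiments also show that larger memory budgets improve retrieval and accelerate degradation. Their theory does not say whether this conflict is necessary, or which generation procedure handles both errors best. An analysis of plain rollout cannot answer these questions, because a sampler can also compress or corrupt its history, look ahead, and reject samples.

In this paper, we answer both questions for samplers that use a causal diffusion model as a black box. The answer depends on whether the model was trained with noisy context. The table lists the worst-case KL error of two consecutive blocks, for videos in which one block of context suffices.

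| Access to the model | Error at block $K$ |
|---|---|
| Plain rollout (Wang et al., 2025) | $O(K\varepsilon)$ |
| Clean context, best sampler | $\Theta(\sqrt\varepsilon)$, uniformly in $K$ |
| Noisy context, best sampler | $\tilde\Theta(\min\{\sqrt\varepsilon,d\varepsilon\})$, uniformly in $K$ |
| No limit on model calls | $O(\varepsilon)$, uniformly in $K$ |

We make two contributions.

- We construct `Balanced-ARVDM`, a sampler with no accumulation of degradation and near-optimal forgetting (Theorem 1). It uses only next-block predictors and an unconditional model. For any network weights, every output block has the law of the unconditional model up to a factor $e^{\pm1/J}$.
- We prove that the forgetting–degradation trade-off binds every clean-context sampler. It also binds every noisy-context sampler that forgets appreciably less than ours (Theorem 2). Together, the two theorems give an exponential separation in inference cost between clean-context and noisy-context training.

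## 2 Related Work

**Forgetting and Degradation.** Zhang and Agrawala (2025) describe the conflict as a dilemma between forgetting and drifting. Context noise is a common remedy (Chen et al., 2024; Valevski et al., 2024), as is denoising the rollout toward the stationary law (Pedersen et al., 2025). Closest to our question, Liu et al. (2026) express the trade-off through the context noise level and select that level adaptively. Zou et al. (2026) choose it from a bias–information calculation. We are not aware of an earlier lower bound on the trade-off that covers all samplers.

Keyframe methods (Ouyang et al., 2026; Bendel et al., 2026) need models that condition on future anchors. Scheinker (2026) uses a trained backward model to predict rollout error. We assume neither kind of model. Rohatgi et al. (2025) and Xu et al. (2026) study horizon dependence in learning, whereas we fix the learned model and study inference.

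**Sampling Techniques.** Equalizing inflow and outflow is matrix balancing (Osborne, 1960). The Restore process (A. Q. Wang et al., 2021) enforces an invariant law by state-dependent regeneration. Our sampler also regenerates, and the main difficulty is to make regeneration rare when the imbalance can only be sampled.

We use the acceptance rule of Barker (1965), Bayes' rule as in classifier guidance (Dhariwal and Nichol, 2021), and resampling on an extended space (Siepmann and Frenkel, 1992; Andrieu et al., 2010). Our energy estimate draws on Kipnis and Varadhan (1986) and on the second-moment argument for queues of Kingman (1962). The lower bound uses threshold decoding (Shannon, 1957) and soft covering (Wyner, 1975; Han and Verdú, 1993).

## 3 Preliminaries: Causal Video Diffusion Models

A video is a sequence of blocks $X_1,X_2,\ldots\in\mathbb R^d$. A block may contain many frames, and the context is the preceding block. The noisy version of a block is $X^v=X+W^v$, where each block has its own standard Brownian motion $W$. This is the DDPM process up to rescaling. Given $v_0\in(0,1/4]$ and an accuracy $\varepsilon\in(0,1)$, the *ladder* of context noise levels is

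$$v_j=v_0e^{j/d}\quad(0\le j\le J),\qquad J=\Big\lceil d\log\frac{8d}{\varepsilon v_0}\Big\rceil .$$

Fix a finite denoising grid in $[0,v_J]$ that contains $0$ and the ladder. The *trajectory* $\bar X$ is the list of values $X^v$ on this grid. A diffusion model generates a trajectory from the top level down, by steps with positive densities. Gaussian steps are the main example. We consider three kinds of trajectory laws:

- the unconditional model $\pi$;
- the clean-context model $f_{\rm cl}(\cdot\mid X_k)$;
- the noisy-context models $f_j(\cdot\mid X_k^{v_j})$ for $0\le j<J$, as trained in Diffusion Forcing.

A *clean-context instance* is a video law together with $(\pi,f_{\rm cl})$. A *noisy-context instance* also includes the $f_j$. One *call* samples the steps of one trajectory under one context, or evaluates their densities. It costs at most one denoising pass.

A *sampler* is any randomized algorithm that makes adaptive calls and outputs blocks $Y_1,Y_2,\ldots$. It has *cost $q$* if the expected number of calls before its $k$-th output is at most $qk$. Its memory and other computation are unrestricted. Writing $\mathrm{KL}(X\|Y)$ for the divergence between laws, we define the *temporal degradation* and the *consistency error* by

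$$\mathrm{TD}=\sup_k\mathrm{KL}(X_k\|Y_k),\qquad \mathrm{CE}=\sup_k\mathrm{KL}(X_{k:k+1}\|Y_{k:k+1}).$$

The consistency error extends history forgetting to arbitrary samplers. Indeed, if $Y_{k+1}$ is drawn from a kernel $Q$ given a summary $g(Y_k)$, the chain rule splits the pair error into

$$\mathrm{KL}(X_k\|Y_k)+I\big(X_{k+1};X_k\mid g(X_k)\big)+\mathbb E\,\mathrm{KL}\big(P_{X_{k+1}\mid g(X_k)}\,\|\,Q(\cdot\mid g(X_k))\big).$$

The middle term is the forgetting term of Wang et al. (2025) for the preceding block. The forgetting built into our lowest-noise input is

$$\mathrm{HF}=\sup_k I\big(X_{k+1};X_{1:k}\mid X_k^{v_0}\big).$$

## 4 `Balanced-ARVDM`: A Stationary Sampler for AR-VDMs

A Markov generator keeps its block law when the probability entering each state equals the probability leaving it. Our sampler measures the model's imbalance and cancels most of it by reweighting transitions. It removes the remainder by rare scene cuts. Its parameters are

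$$n=\lceil1/\varepsilon\rceil,\qquad \lambda=\beta=11J\varepsilon,\qquad\kappa=\varepsilon/\beta .$$

Let $\mathcal Y$ be the space of trajectories. Let $\rho(y)$ be the part of $y$ at levels $v\ge v_0$, let $\mathcal X$ be the space of such parts, and let $\pi^-$ be the image of $\pi$ under $\rho$. Split $x\in\mathcal X$ as $(x_J,\ldots,x_0)$. Here $x_J$ is the value at $v_J$, and for $j<J$ the piece $x_j$ lists the values in $[v_j,v_{j+1})$. Write $u_j$ for the value at $v_j$. Let $g_j(x_j\mid u_{j+1})$ be the density of a Brownian path that starts at $u_{j+1}$ and runs from level $v_{j+1}$ down to $v_j$.

**Two laws for a transition.** The *backward law* $B$ reconstructs a context from its successor. Draw $y\sim\pi$, and independently draw $x_J$ from the top marginal of $\pi$. For $j=J-1,\ldots,0$, draw $n$ candidates for $x_j$ from $g_j(\cdot\mid u_{j+1})$. Keep one with probability proportional to

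$$w_j(x_j)=\frac{\pi(x_j\mid x_{>j})\,f_j(y\mid u_j)}{g_j(x_j\mid u_{j+1})}.$$

An *edge* $e$ records $y$, $x_J$, all candidates and the kept indices. Its endpoints are the kept context $x_e\in\mathcal X$ and $y_e=y\in\mathcal Y$.

The *forward law* $F$ draws $x\sim\pi^-$ and $y\sim f_0(\cdot\mid u_0)$, and then *pads* the pair to an edge. Padding places each $x_j$, $j<J$, at a uniform position among $n$ candidates and draws the others independently from $g_j(\cdot\mid u_{j+1})$.

Let $\bar w_j$ be the average weight of the $n$ candidates at level $j$. Dividing the two densities gives

$$\frac{dF}{dB}(e)=\frac{f_0(y\mid u_0)}{\pi(y)}\prod_{j<J}\frac{\bar w_j}{f_j(y\mid u_j)}.$$

So $O(nJ)$ calls compute the *discrepancy*

$$\theta(e)=\frac{dF/dB-1}{dF/dB+1}\in[-1,1].$$

**The sampler.** The state $z$ lies in the disjoint union $\mathcal X\sqcup\mathcal Y$, which carries the measure $m=\pi^-+\pi$ of mass $2$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Every subroutine call uses fresh randomness.

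> **Algorithm 1: Estimating the imbalance**
>
> `Probe`$(z)$. If $z\in\mathcal X$, draw $e\sim F(\cdot\mid x_e=z)$ and set $b=(1-\theta(e))/2$. If $z\in\mathcal Y$, draw $e\sim B(\cdot\mid y_e=z)$ and set $b=(1+\theta(e))/2$.
>
> `Walk`$(z)$. With probability $1/2$, run `Probe`$(z)$ and return the other endpoint of $e$ with probability $b$. With probability $\kappa/4$, return $\rho(z)$ if $z\in\mathcal Y$, or a draw from $\pi(\cdot\mid\rho(y)=z)$ if $z\in\mathcal X$. In all remaining cases return $z$.
>
> `Sum`$(z)$. Return `Load`(`Walk`$(z)$) $+\ \theta(e)$, where $e$ comes from a separate `Probe`$(z)$.
>
> `Load`$(z)$. With probability $\lambda$ return $0$. Otherwise return $\operatorname{clip}($`Sum`$(z))$.
>
> `Spill`$(z)$. Draw $\omega=$ `Sum`$(z)$ and return $\omega-(1-\lambda)\operatorname{clip}(\omega)$.

`Load` accumulates discrepancies along a random walk of mean length at most $1/\lambda$, so that opposite signs cancel. `Spill` is the part that the load does not carry.

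> **Algorithm 2: `Balanced-ARVDM`**
>
> `Advance`$(z)$ for $z\in\mathcal X$. Run `Probe`$(z)$. Move to $y_e$ with probability $\frac b2\big(1-\frac14[\mathtt{Load}(y_e)-\mathtt{Load}(z)]\big)$.
>
> `Advance`$(z)$ for $z\in\mathcal Y$. With probability $\frac14\big(1-\frac\kappa4[\mathtt{Load}(\rho(z))-\mathtt{Load}(z)]\big)$, **output** the clean block of $z$ and move to $\rho(z)$.
>
> `Cut`$(z)$. With probability $\mathtt{Spill}(z)_+/4$, move to a new state $z'$. To find it, repeatedly draw $z'\sim m/2$ and accept with probability $\mathtt{Spill}(z')_-/2$.
>
> *Initialization stage.* Draw $y\sim\pi$ and run `Advance`$(y)$. Repeat until a block is output.
>
> *Auto-regressive stage.* Repeat the following *trial* forever: run `Advance` or `Cut` at the current state, each with probability $1/2$.

Blocks are output in temporal order and are never revised.

## 5 Error Analysis and the Optimal Frontier

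We need two assumptions.

**Assumption 1 (Stationary Video).** The process $(X_k)$ is stationary and is scaled so that $\mathbb E\|X_1\|^2\le8d$.

**Assumption 2 (Model Error).** We have $\mathrm{KL}(\bar X_1\|\pi)\le\varepsilon$ and $\mathbb E\,\mathrm{KL}(P_{\bar X_2\mid X_1}\|f_{\rm cl}(\cdot\mid X_1))\le\varepsilon$. A noisy-context instance also satisfies

$$\frac1J\sum_{j<J}\varepsilon_j\le\varepsilon,\qquad \varepsilon_j:=\mathbb E\,\mathrm{KL}\big(P_{\bar X_2\mid X_1^{v_j}}\,\big\|\,f_j(\cdot\mid X_1^{v_j})\big).$$

These divergences are excess variational training losses on real clips. The usual Girsanov analysis bounds them by the noise initialization, score estimation and discretization errors (S. Chen et al., 2023). Nothing is assumed about the networks on generated contexts, and the video need not be ergodic or Markov. We write $\lesssim$ for an inequality up to an absolute constant.

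**Theorem 1.** *Let $J\varepsilon\le1/88$.*

*(a) For arbitrary networks, `Balanced-ARVDM` has cost $O(\varepsilon^{-2})$ and its output is stationary. The density of each $Y_k$ with respect to the block law of $\pi$ lies in $[e^{-1/J},e^{1/J}]$.*

*(b) Under Assumptions 1 and 2, there is an absolute constant $C$ such that, for all $k\ge0$ and $\ell\ge1$,*

$$\mathrm{KL}(X_{k+1:k+\ell}\,\|\,Y_{k+1:k+\ell})\le C\varepsilon+(\ell-1)(\mathrm{HF}+CJ\varepsilon).$$

*In particular, $\mathrm{TD}\lesssim\varepsilon$ and $\mathrm{CE}\le\mathrm{HF}+O(J\varepsilon)$. The expected number of cuts per block is $O(J\varepsilon)$.*

Appendix B contains the proof.

**Effect of balancing.** The bound does not depend on the position $k$. Up to a constant, the sampler has the degradation of a generator with no history. Its forgetting is that of the least noisy history, plus $O(J\varepsilon)$.

The reweighting is what gives this rate. With $\lambda=1$ all loads vanish and stationarity is enforced by cuts alone. Cuts then occur at a rate proportional to $\mathrm{TV}(F,B)$, for which the available bound $O(\sqrt{J\varepsilon})$ is worse than that of random restarts.

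We next show that noisy context is necessary, and that the factor $J$ is necessary up to logarithms. Let $\mathcal I_{\rm clean}$ and $\mathcal I_{\rm noisy}$ be the instances of each kind that satisfy Assumptions 1 and 2 and have $\mathrm{HF}\le\varepsilon$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $q\ge2$, $\varepsilon\le\alpha\le c$, $\Lambda=\log(q/\varepsilon)$ and $d\ge C\Lambda$.*

*(a) A sampler of cost $q$ with $\mathrm{CE}\le\alpha$ throughout $\mathcal I_{\rm clean}$ has $\mathrm{TD}\ge c\varepsilon/\alpha$ on some instance of that class.*

*(b) The same holds for $\mathcal I_{\rm noisy}$ if $\alpha\le cJ\varepsilon/\Lambda^2$.*

Appendix C contains the proof. In the hard instances, the models are exact reverse diffusions of Gaussian mixtures, $\pi$ has no error, and degradation appears within $1/\alpha$ blocks. The theorem holds even if a call returns the whole conditional law, and hence all its scores. The proof uses the hypothesis $\mathrm{CE}\le\alpha$ only to bound the failure probability of one retrieval test.

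The next result shows that the bound $\varepsilon/\alpha$ is attained, and that it is caused by the limit on calls.

**Proposition 3.** *Consider a clean-context instance satisfying Assumptions 1 and 2.*

*(a) Let $4\sqrt\varepsilon\le\alpha\le1$. Rollout that restarts from $\pi$ with probability $\alpha/4$ at each step has $\mathrm{CE}\le\alpha$ and $\mathrm{TD}\le4\varepsilon/\alpha$.*

*(b) If $\varepsilon\le1/24$, a sampler with full knowledge of $\pi$ and $f_{\rm cl}$ can achieve $\mathrm{CE}\lesssim\varepsilon$.*

**Corollary 4.** *There are absolute constants $c,C>0$ such that, if $\varepsilon\le c$, $q\ge C\varepsilon^{-2}$ and $d\ge C\Lambda^2$, then the minimax consistency errors over samplers of cost $q$ satisfy*

$$\mathrm{CE}^*_{\rm clean}\asymp\sqrt\varepsilon,\qquad \min\Big\{\sqrt\varepsilon,\frac{J\varepsilon}{\Lambda^2}\Big\}\lesssim\mathrm{CE}^*_{\rm noisy}\lesssim\min\{\sqrt\varepsilon,J\varepsilon\}.$$

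Both results are proved in Appendix E.

**Effect of context noise.** Suppose degradation must stay at the training error, $\mathrm{TD}=O(\varepsilon)$. A clean-context sampler then has consistency error $\Omega(1)$ unless its cost is at least $\varepsilon e^{\Omega(d)}$. A noisy-context sampler reaches $\tilde O(d\varepsilon)$ at polynomial cost. This gain comes from using the noise levels jointly to reconstruct possible histories. Apart from cuts, every transition is still proposed from the least noisy context.

## 6 Conclusion

The conflict between forgetting and degradation is a worst-case law for black-box causal samplers. With clean context, the product of the two errors is of order $\varepsilon$ along the optimal frontier. Context noise removes the conflict above the threshold $\tilde\Theta(d\varepsilon)$, and the conflict persists below it.

A factor $\Lambda^2$ remains between the noisy-context bounds. The results are informative only for small per-block error, and Theorem 1 needs $\varepsilon\lesssim1/J$. We have not tested the sampler, and we do not know whether its cost is optimal. The lower bound does not cover methods that inspect network weights or use a bidirectional teacher. Nor does it show that any particular trained network is a worst case. Actions chosen online by a user are outside our model.

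## References

C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 2010.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Aust. J. Phys.*, 1965.

M. Bendel et al. Goodbye drift: Anchored tree sampling for long-horizon video-to-video generation. arXiv:2605.20476, 2026.

B. Chen et al. Diffusion Forcing: Next-token prediction meets full-sequence diffusion. *NeurIPS*, 2024.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

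Q. Liu, L. Zanna and J. Bruna. Towards infinitely long neural simulations: Self-refining neural surrogate models for dynamical systems. arXiv:2603.17750, 2026.

E. E. Osborne. On pre-conditioning of matrices. *J. ACM*, 1960.

J. Ouyang et al. DCARL: A divide-and-conquer framework for autoregressive long-trajectory video generation. arXiv:2603.24835, 2026.

C. Pedersen, L. Zanna and J. Bruna. Thermalizer: Stable autoregressive neural emulation of spatiotemporal chaos. *ICML*, 2025.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

A. Scheinker. Round-trip consistency: Bidirectional diffusion models can predict their own rollout errors. arXiv:2608.00675, 2026.

C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

J. I. Siepmann and D. Frenkel. Configurational bias Monte Carlo. *Mol. Phys.*, 1992.

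D. Valevski et al. Diffusion models are real-time game engines. arXiv:2408.14837, 2024.

A. Q. Wang, M. Pollock, G. O. Roberts and D. Steinsaltz. Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.*, 2021.

J. Wang, F. Zhang, X. Li, V. Y. F. Tan, T. Pang, C. Du, A. Sun and Z. Yang. Error analyses of auto-regressive video diffusion models. arXiv:2503.10704, 2025.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Y. Xu, Y. Yuan and R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

L. Zhang and M. Agrawala. Packing input frame context in next-frame prediction models for video generation. arXiv:2504.12626, 2025.

K. Zou et al. HiAR: Efficient autoregressive long video generation via hierarchical denoising. arXiv:2603.08703, 2026.

## Appendix A. Notation

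For a finite measure $G$, let $|G|$ be its mass and $\hat G=G/|G|$. We identify measures with their densities and write $H^2(P,G)=\int(\sqrt P-\sqrt G)^2$. For probability laws $P$ and $\mu$ we use the standard inequalities

$$H^2(P,G)\le\mathbb E_P\log\frac PG+|G|-1,\qquad \mathbb E_P\,g\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^g. \tag{1}$$

In particular, $H^2\le\mathrm{KL}$ for probability laws. Symbols introduced inside an appendix are local to it.

## Appendix B. Proof of Theorem 1

The proof has five steps. Step 2 proves part (a) and does not use the assumptions.

**Step 1: Both edge laws are close to a stationary law.**

Let $P$ be the law of the edge obtained by padding $(\rho(\bar X_1),\bar X_2)$. Let $P^-$ and $P^+$ be the laws of $x_e$ and $y_e$ under $P$. We claim that

$$\rho_*P^+=P^-,\qquad\mathrm{KL}(P^+\|\pi)\le\varepsilon,\qquad\mathrm{KL}(P\|F)\le\beta,\qquad\mathrm{KL}(P\|B)\le\beta. \tag{2}$$

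The first two statements follow from the assumptions. Under $P$, the law of $y$ given $x_{\ge j}$ depends only on $u_j$. Since $P$ and $F$ use the same padding, $\mathrm{KL}(P\|F)\le\varepsilon+\varepsilon_0\le2J\varepsilon$.

To treat $B$, fix $j<J$ and condition on $(x_{>j},y)$. Let $p_j$ be the conditional density of $x_j$ under $P$. Set $Z_j=\int g_jw_j\,dx_j$ and $\mu_j=g_jw_j/Z_j$. Dividing the densities of $P$ and $B$ gives

$$\mathrm{KL}(P\|B)=\mathrm{KL}(P^+\|\pi)+\mathbb E\log\frac{P(x_J\mid y)}{\pi(x_J)}+\sum_{j<J}\mathbb E\Big[\log\frac{p_j(x_j)}{\mu_j(x_j)}+\log\frac{\bar w_j}{Z_j}\Big]. \tag{3}$$

Each padded candidate has mean weight $Z_j$. Jensen's inequality therefore gives

$$\mathbb E\log\frac{\bar w_j}{Z_j}\le\mathbb E\log(1+Rt),\qquad R=\frac{p_j(x_j)}{n\,g_j(x_j)},\quad t=\frac{\mu_j(x_j)}{p_j(x_j)}.$$

We have $\log(1+Rt)\le2R+\log_+(t/2)\le2R+t-1-\log t$, and $\mathbb Et\le1$. So the $j$-th summand in (3) is at most

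$$2\,\mathbb E\,\mathrm{KL}(p_j\|\mu_j)+\frac2n\,\mathbb E\int\frac{p_j^2}{g_j}. \tag{4}$$

The density $\mu_j$ is the law of $x_j$ given $y$ under $\pi(x_j\mid x_{>j})f_j(y\mid u_j)$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(p_j\|\mu_j)\le\mathbb E\,\mathrm{KL}\big(P(x_j\mid x_{>j})\,\|\,\pi(x_j\mid x_{>j})\big)+\varepsilon_j. \tag{5}$$

By convexity, the second term of (4) can only increase if we also condition on the clean block $X_1$. Given $u_j$ and $u_{j+1}$, the other values in $x_j$ then form a Brownian bridge under both laws. Hence only $u_j$ contributes. With $\eta=1-v_j/v_{j+1}$, the increment $u_j-u_{j+1}$ has the laws

$$\mathcal N\big(\eta(X_1-u_{j+1}),\ \eta(1-\eta)v_{j+1}I\big)\quad\text{and}\quad\mathcal N(0,\eta v_{j+1}I),$$

respectively. Moreover $X_1-u_{j+1}=\sqrt{v_{j+1}}\,\zeta$ with $\zeta$ standard Gaussian. Two Gaussian integrals give

$$\mathbb E\int\frac{p_j^2}{g_j}\le(1-\eta^2)^{-d/2}\,\mathbb E\exp\Big(\frac{\eta\|\zeta\|^2}{1+\eta}\Big)=(1-\eta)^{-d}=e. \tag{6}$$

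The second term of (3) equals $I(x_J;y)+\mathrm{KL}(P(x_J)\|\pi(x_J))$, and $I(x_J;y)\le\mathbb E\|X_1\|^2/(2v_J)\le\varepsilon/2$. The divergence at level $J$ and the first terms on the right of (5) sum to $\mathrm{KL}(P^-\|\pi^-)\le\varepsilon$. Thus

$$\mathrm{KL}(P\|B)\le\tfrac72\varepsilon+2J\varepsilon+2eJ/n\le11J\varepsilon .$$

This proves (2). The error bounds in Steps 3 and 4 use only (2), the inequalities $\varepsilon\le\beta\le1/8$, and the facts that $x_e\sim\pi^-$ under $F$ and $y_e\sim\pi$ under $B$.

**Step 2: The sampler is exactly balanced.**

Define the harmonic mean

$$G=\frac{2FB}{F+B}=(1-\theta)F=(1+\theta)B.$$

For a bounded function $h$ on $\mathcal X\sqcup\mathcal Y$, write $\nabla h(e)=h(y_e)-h(x_e)$ and $\partial h(y)=h(\rho(y))-h(y)$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(m)$, and let $S$ be the kernel of `Walk`.

Under $m$, the walk crosses edges with flow $G/4$ in each direction. It moves between $y$ and $\rho(y)$ with flow $\kappa\pi/4$ in each direction. So $S$ is $m$-reversible, and

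$$4\langle h,(I-S)h'\rangle=\int\nabla h\,\nabla h'\,dG+\kappa\int\partial h\,\partial h'\,d\pi. \tag{7}$$

Let $r(z)$ be the mean of $\theta(e)$ under `Probe`$(z)$. Using $G=(1+\theta)B$ for $h(y_e)$ and $G=(1-\theta)F$ for $h(x_e)$, we get

$$\int\nabla h\,dG+\int\partial h\,d\pi=\int h(y_e)\theta\,dB+\int h(x_e)\theta\,dF=\langle h,r\rangle. \tag{8}$$

Put $\phi(z)=\mathbb E\,\mathtt{Load}(z)\in[-1,1]$ and $k_\pm(z)=\mathbb E[\mathtt{Spill}(z)_\pm]$. The definitions in Algorithm 1 give

$$k_+-k_-=S\phi+r-\phi. \tag{9}$$

Define the positive measures

$$\Gamma=(1-\nabla\phi/4)\,G,\qquad\nu=(1-\kappa\,\partial\phi/4)\,\pi .$$

Combining (7)–(9) yields the balance identity

$$\int\nabla h\,d\Gamma+\int\partial h\,d\nu=\langle h,k_+-k_-\rangle. \tag{10}$$

Taking $h=1$ shows that $k_+m$ and $k_-m$ have a common mass $\gamma$.

Now run one trial from a state with law $m/2$. Advances along edges have flow $\Gamma/16$, and outputs have flow $\nu/16$. Cuts remove the mass $k_+m/16$ and add the mass $k_-m/16$. By (10), the expected change in $h$ is zero. Hence $m/2$ is invariant.

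In this stationary sequence of trials, an output has probability $|\nu|/16\ge1/32$. Conditioned on an output, its trajectory $y$ has law $\hat\nu$ and the next state is $\rho(y)$. This is exactly what the initialization stage produces. By Poincaré recurrence and the invariance of the induced measure, outputs occur infinitely often and form a stationary sequence. Their trajectories are a Markov chain with marginal $\hat\nu$ and a kernel of the form $Q(\cdot\mid\rho(y))$.

Since $|d\nu/d\pi-1|\le\kappa/2$, we have $|\log(d\hat\nu/d\pi)|\le2\kappa\le1/J$. This bound passes to the law of the clean block.

It remains to bound the cost. `Load` and `Spill` use $O(nJ/\lambda)$ calls in expectation. A stationary trial makes a cut with probability $\gamma/16$, and a cut takes $4/\gamma$ rejection rounds on average. By Wald's identity, a stationary trial therefore uses $O(nJ/\lambda)$ calls in expectation. Kac's formula bounds the expected cost between outputs by $32$ times this. Each initialization attempt succeeds with probability at least $1/8$. Since $nJ/\lambda=O(\varepsilon^{-2})$, part (a) follows.

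**Step 3: The correction is small and cuts are rare.**

Write $\mathcal E(h)=\int(\nabla h)^2dG+\kappa\int(\partial h)^2d\pi$. We first show that

$$\langle h,r\rangle\le4\sqrt{\beta\,\mathcal E(h)}+8\beta\qquad\text{whenever }|h|\le1. \tag{11}$$

The identity $\rho_*P^+=P^-$ says that $\int\nabla h\,dP+\int\partial h\,dP^+=0$. Subtracting this from (8) gives

$$\langle h,r\rangle=\int\nabla h\,d(G-P)+\int\partial h\,d(\pi-P^+).$$

Use $G-P=2\sqrt G(\sqrt G-\sqrt P)-(\sqrt G-\sqrt P)^2$, the same identity for $\pi-P^+$, and Cauchy–Schwarz. Lemma 5 gives $H^2(P,G)\le3\beta$, and (2) gives $H^2(P^+,\pi)\le\varepsilon=\kappa\beta$. Therefore

$$\langle h,r\rangle\le2\sqrt{3\beta}\,\|\nabla h\|_{L^2(G)}+6\beta+2\sqrt{\kappa\beta}\,\|\partial h\|_{L^2(\pi)}+2\beta,$$

which implies (11).

Set $\mathcal E=\mathcal E(\phi)$. Because $S$ is a self-adjoint contraction, (7) gives $\mathcal E(S\phi)\le\mathcal E$. With $\omega=\mathtt{Sum}(z)$, define

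$$\Omega=\int\mathbb E|\omega-\operatorname{clip}\omega|\,dm,\qquad\Psi=\int\mathbb E(\operatorname{clip}\omega)^2\,dm .$$

Given $z$, the two terms of $\omega$ are independent, with means $S\phi(z)$ and $r(z)$. Since $S$ preserves $m$, the first term has integrated second moment $(1-\lambda)\Psi$. Thus

$$\int\mathbb E\,\omega^2\,dm=(1-\lambda)\Psi+2\langle S\phi,r\rangle+\int\theta^2\,d(F+B).$$

Pointwise, $\omega^2\ge(\operatorname{clip}\omega)^2+2|\omega-\operatorname{clip}\omega|$. Applying (11) to $S\phi$ and using Lemma 5, we obtain

$$2\Omega+\lambda\Psi\le8\sqrt{\beta\mathcal E}+24\beta. \tag{12}$$

On the other hand, (7) and (9) give $\mathcal E/4=\langle\phi,r\rangle-\langle\phi,k_+-k_-\rangle$. Here

$$k_+-k_-=\mathbb E(\omega-\operatorname{clip}\omega)+\lambda\,\mathbb E\operatorname{clip}\omega,\qquad\phi=(1-\lambda)\,\mathbb E\operatorname{clip}\omega .$$

The term $\lambda\,\mathbb E\operatorname{clip}\omega$ has the same sign as $\phi$, so $-\langle\phi,k_+-k_-\rangle\le\Omega$. By (11) and (12),

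$$\mathcal E/4\le8\sqrt{\beta\mathcal E}+20\beta .$$

Hence $\mathcal E\lesssim\beta$, and then (12) gives $\Omega+\lambda\Psi\lesssim\beta$. Finally, since $\lambda=\beta$,

$$2\gamma=\int\mathbb E|\mathtt{Spill}|\,dm\le\Omega+\lambda\sqrt{2\Psi}\lesssim\beta .$$

By Kac's formula, the expected number of cuts per output is at most $\gamma/|\nu|\lesssim\beta$.

**Step 4: Bounding the marginal and transition errors.**

Lemma 5 gives $|G|\ge1/2$, so $|\Gamma|\ge1/4$. Lemmas 5 and 6 then yield

$$\mathrm{KL}(P^+\|\hat\nu)\le2\varepsilon+\kappa\mathcal E/8\lesssim\varepsilon,\qquad\mathrm{KL}(P\|\hat\Gamma)\le6\beta+\mathcal E/4\lesssim\beta. \tag{13}$$

Let $\Gamma^-$ be the $x_e$-marginal of $\Gamma$. Define the advance rate by $a=d\Gamma^-/d\pi^-$ on $\mathcal X$ and $a=d\nu/d\pi$ on $\mathcal Y$. The first move from a state $z$ is an advance with probability $a(z)/(a(z)+k_+(z))$. One way to reach the next output from $x$ is to advance twice without a cut. So $Q(\cdot\mid x)$ dominates the $y_e$-marginal of

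$$\hat\Gamma(de\mid x_e=x)\cdot\frac{a(x)}{a(x)+k_+(x)}\cdot\frac{a(y_e)}{a(y_e)+k_+(y_e)} .$$

By data processing,

$$\mathbb E\,\mathrm{KL}\big(P(y\mid x)\|Q(y\mid x)\big)\le\mathbb E\,\mathrm{KL}\big(P(e\mid x)\|\hat\Gamma(e\mid x)\big)+\int\log\Big(1+\frac{k_+}a\Big)\,d(P^-+P^+).$$

Apply the second inequality of (1) to each part of the integral. The $P^-$ part is at most $\mathrm{KL}(P^-\|\hat\Gamma^-)+\gamma/|\Gamma|$. The $P^+$ part is at most $\mathrm{KL}(P^+\|\hat\nu)+\gamma/|\nu|$. The chain rule now gives

$$\mathbb E\,\mathrm{KL}\big(P(y\mid x)\|Q(y\mid x)\big)\le\mathrm{KL}(P\|\hat\Gamma)+\mathrm{KL}(P^+\|\hat\nu)+6\gamma\lesssim\beta. \tag{14}$$

**Step 5: Summing over a clip.**

By stationarity we may take $k=0$. The divergence between clips is at most the divergence between their trajectories. By the chain rule, the latter equals

$$\mathrm{KL}(P^+\|\hat\nu)+\sum_{i=1}^{\ell-1}\Big[I\big(\bar X_{i+1};\bar X_{1:i}\mid\rho(\bar X_i)\big)+\mathbb E\,\mathrm{KL}\big(P(y\mid x)\|Q(y\mid x)\big)\Big].$$

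The noising paths are Markov and independent across blocks. So the mutual information equals $I(X_{i+1};X_{1:i}\mid X_i^{v_0})\le\mathrm{HF}$. Inequalities (13) and (14) prove part (b). ∎

## Appendix C. Proof of Theorem 2

We construct a video in which each scene lasts $L$ blocks. The model slightly favors a hidden half of the scenes. A sampler that respects scene transitions inherits this bias, because its calls reveal almost nothing about which half is favored. Set

$$L=\Big\lfloor\frac1{8\alpha}\Big\rfloor,\quad D=\Big\lceil\sqrt{\frac2{L\varepsilon}}\Big\rceil,\quad\delta=\frac1D,\quad N=2\lceil(q/\varepsilon)^6\rceil,\quad a=2\log N .$$

For small $c$ we have $1/L\le16\alpha$, $D\ge4$, $L\varepsilon/8\le\delta^2\le L\varepsilon/2$ and $\log N\asymp\Lambda$.

**Step 1: The hidden scenes.**

Choose a uniformly random labeling $h:[N]\to\{\pm1\}$ with sum zero. Given $h$, choose independent uniform two-to-one maps $\psi_1,\ldots,\psi_{2D}$ on $[N]$. The first $D+1$ map onto $h^{-1}(+1)$, and the other $D-1$ map onto $h^{-1}(-1)$. We call $(h,\psi)$ the *graph*.

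The learned kernel $\hat p(\cdot\mid z)$ returns $\psi_i(z)$ for a uniform index $i$. The true kernel $p(\cdot\mid z)$ first chooses one of the two groups of indices by a fair coin, and then chooses $i$ uniformly within it. The kernel $p$ is doubly stochastic, and

$$\mathrm{KL}\big(p(\cdot\mid z)\|\hat p(\cdot\mid z)\big)\le-\tfrac12\log(1-\delta^2)\le\delta^2. \tag{15}$$

The hidden state is $(Z,T)\in[N]\times[L]$. From $(z,t)$ with $t<L$, it moves to $(z,t+1)$. From $(z,L)$, it moves to $(Z',1)$ with $Z'\sim p(\cdot\mid z)$. We start it from the uniform law, which is stationary.

**Step 2: The video and its model.**

Let $M=N\lceil2^{d/2}/N\rceil$. Independently of the graph, draw a *code* of standard Gaussian vectors $\xi(z,t,l)\in\mathbb R^d$, with $l\in[M/N]$. State $(z,t)$ is rendered as $\xi(z,t,l)+\mathcal N(0,I/4)$, with a fresh uniform $l$. A context $U$ is thus a codeword plus noise of variance $s$. Here $s=1/4$ for clean context, and $s=s_j:=1/4+v_j$ at level $j$.

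Let $\varphi_s$ be the density of $\mathcal N(0,sI)$, and put

$$\iota_s(\xi,u)=\log\frac{\varphi_s(u-\xi)}{\varphi_{1+s}(u)}.$$

If exactly one codeword $\xi(z,L,l)$ satisfies $\iota_s(\xi,u)>\log M+a$, define

$$\hat p_s(\cdot\mid u)=(1-1/N)\,\hat p(\cdot\mid z)+(1/N)\,\mathrm{Unif}[N].$$

Otherwise let $\hat p_s(\cdot\mid u)=\mathrm{Unif}[N]$.

The model $\pi$ is exact. Given a context $u$, the conditional model draws $(z,t)$ from the exact posterior. Its next state is $(z,t+1)$ if $t<L$. If $t=L$, its next state is $(z',1)$ with $z'\sim\hat p_s(\cdot\mid u)$. It then renders and noises this state exactly.

The posterior does not depend on the graph. So, once the code is known, each call can be simulated by at most one *list query*, which returns the unordered multiset $\{\psi_i(z)\}_{i\le2D}$ for a chosen $z$.

**Step 3: The model is accurate.**

Fix the code, the graph and $s$. The true and learned next-state laws differ only in the part that comes from $T=L$. The model error is therefore at most $1/L$ times

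$$\mathbb E\,\mathrm{KL}\big(P_{Z'\mid U}\,\|\,\hat p_s(\cdot\mid U)\big), \tag{16}$$

where from here to (17) we condition on $T=L$.

Let $\iota^*$ be the value of $\iota_s$ at the transmitted codeword. Call the outcome *low*, *middle* or *high* according as $\iota^*$ lies below, inside or above $[\log M-a,\log M+a]$. Let $E$ be the event that another codeword of phase $L$ exceeds $\log M+a$.

By convexity, revealing the type of outcome can only increase (16), as can revealing $Z$ in the high case. We use three observations.

- We always have $\hat p_s\ge N^{-2}$.
- In the high case, off $E$, the scene is decoded correctly, so (15) applies.
- In the other two cases, off $E$, the law $\hat p_s$ is uniform.

Since $p$ preserves the uniform law, (16) is at most $\delta^2+2/N+R(s)$, where

$$R(s)=2\log N\cdot\Pr(E)+\log N\cdot\Pr(\text{middle})+\mathbb E\big[\mathrm{KL}(P_{Z\mid U,\rm low}\|\mathrm{Unif});\ \text{low}\big]. \tag{17}$$

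The quantity $R(s)$ does not depend on the graph. We bound each of its terms on average over the code.

*False decoding.* A codeword independent of $U$ has $\mathbb Ee^{\iota_s}=1$. Markov's inequality and a union bound give $\Pr(E)\le e^{-a}=N^{-2}$.

*Low outcomes.* Define

$$A_z(u)=\frac NM\sum_l\varphi_s(u-\xi(z,L,l))\,\mathbf 1\{\iota_s(\xi(z,L,l),u)<\log M-a\}.$$

Let $\bar A=N^{-1}\sum_zA_z$, and let $A$ be the mean of $A_z$ over the code. The last term of (17) equals

$$\frac1N\sum_z\int A_z\log\frac{A_z}{\bar A}\le\frac1N\sum_z\int\Big(A_z\log\frac{A_z}A-A_z+A\Big)\le\frac1N\sum_z\int\frac{(A_z-A)^2}A .$$

Each $A_z(u)$ averages $M/N$ independent terms in $[0,Me^{-a}\varphi_{1+s}(u)]$. Its variance is thus at most $Ne^{-a}\varphi_{1+s}(u)A(u)$. So the display has mean at most $Ne^{-a}=1/N$.

*Middle outcomes.* Write $U=\xi+\sqrt s\,\zeta$. Then

$$\iota^*=\frac d2\log(1+1/s)+\frac12\Big(\frac{\|U\|^2}{1+s}-\|\zeta\|^2\Big).$$

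Factoring the difference of squares shows that $\iota^*$ has the law of

$$I_W(s)=\frac d2\log(1+1/s)+\frac W{\sqrt{1+s}},$$

where $W$ is the inner product of two independent standard Gaussian vectors. Take the constant in $d\ge C\Lambda$ large enough that $a+\log(2L)\le d/100$ and, by Bernstein's inequality, $\Pr(|W|>d/100)\le N^{-2}$.

Fix $|W|\le d/100$. Since $2^{d/2}\le M\le2\cdot2^{d/2}$, the inequality $|I_W(s)-\log M|\le a$ forces $s\in[0.9,1.1]$. On this interval $I_W'\le-d/5$, and consecutive levels $s_j$ differ by at least $0.65/d$. So at most $16a+1$ ladder levels satisfy the inequality, and $s=1/4$ does not.

Combining the three estimates gives

$$\mathbb E\,R(1/4)\le4/N,\qquad\mathbb E\sum_{j<J}R(s_j)\le4J/N+33\log^2N .$$

At $s=1/2$, threshold decoding among all $LM$ codewords, with threshold $\log(LM)+a$, has mean error at most $2/N^2$ by the same estimates. Also, $\mathbb E\|X_1\|^2$ has mean $5d/4$ over the code. By Markov's inequality, we can fix one code for which $\mathbb E\|X_1\|^2\le8d$ and the other three quantities are at most five times their bounds.

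For this code and every graph, the clean-context error is at most $(\delta^2+22/N)/L\le\varepsilon$. The average ladder error is at most

$$\frac1L\Big(\delta^2+\frac{22}N+\frac{165\log^2N}J\Big),$$

which is at most $\varepsilon$ when $\alpha\le cJ\varepsilon/\Lambda^2$. At any $s\le1/2$, the optimal decoder of $(Z,T)$ has error at most $10/N^2$. Fano's inequality gives $\mathrm{HF}\le H(Z_1,T_1\mid X_1^{v_0})\le\varepsilon$. Thus every graph gives an instance of the required class.

**Step 4: Every listed scene is biased.**

Consider an algorithm that makes at most $q'\ge1$ list queries to the random graph and returns a scene $V$. Let $\mathcal S$ be the event that $V$ appears in a returned list. We claim that

$$N\ge1000D^3q'^2\quad\Longrightarrow\quad\mathbb E\,h(V)\ge\delta\Pr(\mathcal S)-\delta/50. \tag{18}$$

We may assume that no query is repeated. Call a transcript *simple* if all returned names are distinct. Given $h$ and the previously revealed values, a new value $\psi_i(z)$ equals a specified name with probability at most $2/(N-q')\le4/N$. So the transcript is simple except with probability $8D^2q'^2/N$.

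Fix the algorithm's coins and a simple transcript. Its likelihood is zero unless every list has label sum $2$. Any two balanced labelings with this property differ by a permutation that preserves each list. Composing the maps $\psi_i$ with that permutation shows that the two likelihoods are equal. Hence the posterior is uniform on these labelings.

Under this posterior, a listed name has mean label $2/(2D)=\delta$. An unlisted name has mean label at least $-4q'/N$. Therefore

$$\mathbb E\,h(V)\ge\delta\Pr(\mathcal S)-16D^2q'^2/N-4q'/N,$$

which proves (18).

**Step 5: Consistency forces degradation.**

Let $(\hat z,\hat t)$ be the optimal decoder of a clean block. A pair of blocks passes the *retrieval test* if its decoded states form a possible transition of the hidden chain. A real pair fails with probability at most $20/N^2\le\alpha$. Since $H^2\le\mathrm{KL}$ and $\mathrm{CE}\le\alpha$, a generated pair fails with probability at most $(2\sqrt\alpha)^2=4\alpha$. So all $L$ consecutive pairs in $Y_{1:L+1}$ pass with probability at least $1/2$.

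Simulate the sampler until it outputs $Y_{L+1}$. Abort if it exceeds $100Dq(L+1)$ calls, which happens with probability at most $\delta/100$. Otherwise, query the lists of $\hat z(Y_1),\ldots,\hat z(Y_L)$ and return $V=\hat z(Y_{L+1})$. The number of list queries is $q'\lesssim q\varepsilon^{-3/2}$. Since $D\lesssim\varepsilon^{-1/2}$, the hypothesis of (18) holds for small $c$.

If all pairs pass, exactly one of the $L$ transitions is a scene change, and $V$ lies in the corresponding list. Thus $\Pr(\mathcal S)\ge1/2-\delta/100$. Accounting for aborted runs, (18) gives

$$\mathbb E\,h(\hat z(Y_{L+1}))\ge\delta\Big(\frac12-\frac\delta{100}\Big)-\frac\delta{50}-\frac{2\delta}{100}\ge0.45\,\delta .$$

Some fixed graph attains this bound. For a real block, $|\mathbb E\,h(\hat z(X_{L+1}))|\le20/N^2\le0.05\,\delta$. The two block laws are therefore at least $\delta/5$ apart in total variation. Pinsker's inequality gives

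$$\mathrm{TD}\ge\frac{2\delta^2}{25}\ge\frac{L\varepsilon}{100}\ge\frac{\varepsilon}{1600\,\alpha}.\qquad∎$$

## Appendix D. Supporting Lemmas

**Lemma 5.** *Suppose $\mathrm{KL}(P\|F)\le\beta$ and $\mathrm{KL}(P\|B)\le\beta$. Put $\theta=(F-B)/(F+B)$ and $G=2FB/(F+B)$. Then*

$$\int\theta^2\,d(F+B)\le8\beta,\qquad|G|\ge1-4\beta,\qquad\mathrm{KL}(P\|\hat G)\le3\beta,\qquad H^2(P,G)\le3\beta .$$

*Proof.* The triangle inequality for $H$ gives $\int\theta^2d(F+B)\le2H^2(F,B)\le8\beta$. Also $|G|=1-\frac12\int\theta^2d(F+B)$, which lies in $[1-4\beta,1]$.

Let $s=\log(P/F)$ and $t=\log(P/B)$. Since $\log\cosh$ is even and convex,

$$\log\frac PG=\frac{s+t}2+\log\cosh\frac{s-t}2\le\frac{s+t}2+\frac{\log\cosh s+\log\cosh t}2 .$$

We have $\log\cosh s\le2(s-1+e^{-s})$. For $s\le0$, this follows by comparing both sides with $s^2/2$. For $s\ge0$, it follows from $\tanh s\le2(1-e^{-s})$. As $\mathbb E_Pe^{-s}\le1$, we get $\mathbb E_P\log\cosh s\le2\beta$, and likewise for $t$. Hence $\mathbb E_P\log(P/G)\le3\beta$. The last two claims follow from $|G|\le1$ and (1). ∎

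**Lemma 6.** *Let $\mu$ be a probability law, let $|g|\le1/2$, and let $\mu'$ be the normalization of $(1+g)\mu$. Then $\mathrm{KL}(P\|\mu')\le2\,\mathrm{KL}(P\|\mu)+2\,\mathbb E_\mu g^2$.*

*Proof.* By (1),

$$\mathbb E_P\log\frac\mu{\mu'}\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu(1+g)+\log\mathbb E_\mu\frac1{1+g}.$$

Since $1/(1+g)\le1-g+2g^2$, the two logarithms sum to at most $2\,\mathbb E_\mu g^2$. Add $\mathrm{KL}(P\|\mu)$ to both sides. ∎

## Appendix E. Proofs of Proposition 3 and Corollary 4

### E.1 Proof of Proposition 3

(a) Put $p=\alpha/4$ and $D_k=\mathrm{KL}(X_k\|Y_k)$. Then $D_1\le\varepsilon$. Convexity, the chain rule and data processing give

$$D_{k+1}\le p\varepsilon+(1-p)(D_k+\varepsilon).$$

By induction, $D_k\le\varepsilon/p$. The transition kernel dominates $(1-p)f_{\rm cl}$, so

$$\mathrm{CE}\le\varepsilon/p+\varepsilon+2p\le\alpha/4+\alpha/16+\alpha/2\le\alpha .$$

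(b) Let $\rho$ extract the clean block, and let an edge be a pair $(x,y)$. Define

$$F(dx,dy)=\pi^-(dx)\,f_{\rm cl}(dy\mid x),\qquad B(dx,dy)=\pi(dy)\,F(dx\mid y).$$

Both laws are determined by the model. Let $P$ be the law of $(X_1,\bar X_2)$. The chain rule gives $\mathrm{KL}(P\|F)\le2\varepsilon$ and $\mathrm{KL}(P\|B)\le3\varepsilon$. So (2) holds with $\beta=3\varepsilon\le1/8$. Run Algorithm 2 with these laws, $\lambda=\beta$ and $\kappa=1/3$. Inequalities (13) and (14) give $\mathrm{CE}\lesssim\varepsilon$. ∎

### E.2 Proof of Corollary 4

Proposition 3(a) gives $\mathrm{CE}\le4\sqrt\varepsilon$ on both classes. If $J\varepsilon\le\sqrt\varepsilon$, then Theorem 1 applies for small $\varepsilon$ and gives $\mathrm{CE}\lesssim J\varepsilon$ on $\mathcal I_{\rm noisy}$. This proves the upper bounds.

For the lower bounds, let $c_0\le1$ be the constant $c$ of Theorem 2. Take $\alpha=\frac{c_0}2\sqrt\varepsilon$ in the clean case and $\alpha=\frac{c_0}2\min\{\sqrt\varepsilon,J\varepsilon/\Lambda^2\}$ in the noisy case. Since $\varepsilon$ is small and $J\ge d\ge C\Lambda^2$, we have $\varepsilon\le\alpha\le c_0$. A sampler with worst-case $\mathrm{CE}\le\alpha$ would then have $\mathrm{TD}\ge c_0\varepsilon/\alpha>\alpha$ on some instance. This contradicts $\mathrm{TD}\le\mathrm{CE}$. ∎
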